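# Budget-Optimal Crowdsourcing without a Parametric Model: Polynomial-Time Minimax Estimation from Sparse Random Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger, Oh and Shah showed that a sparse random task assignment and an efficient inference algorithm spend an order-optimal budget when all tasks are equally hard and workers are unbiased. They asked what can be done in richer models. In the standard nonparametric model, accuracy is only assumed to be monotone in an unknown order of the workers and an unknown order of the tasks. With $n$ tasks and $n$ workers, exhaustive search learns this model to mean squared error $\varepsilon$ from about $1/\varepsilon$ answers per task. The best known polynomial-time method needs about $\varepsilon^{-6/5}$. Whether this gap is inherent is an open problem, which also arises for stochastically transitive tournaments.

We show that there is no such gap for sparse assignments. With $m$ tasks and $n$ workers, our algorithm reaches error $\varepsilon$ from $O((m+n)\varepsilon^{-1}\log^8(2/\varepsilon))$ uniformly random queries, in time $(m+n)\,\mathrm{poly}(1/\varepsilon)$. It requires only that $m$ and $n$ exceed a fixed power of $1/\varepsilon$. The labels and both orders are unknown, and workers may be biased. Every scheme, even an adaptive one with unlimited computation, needs $\Omega((m+n)/\varepsilon)$ queries.

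## 1 Introduction

**Background.** A taskmaster who buys noisy answers wants to know how many she must pay for and how to process them. Karger, Oh and Shah [KOS] answered both questions, up to constants, for a model in which each worker has a single error probability. Their scheme assigns tasks through a sparse random graph, and its cost per task does not grow with the number of tasks. The first open problem they list is to obtain algorithms with guarantees when tasks differ in difficulty and workers are biased.

Once difficulty matters, a worker's reliability is a function of the task, and there is little reason to trust a particular formula for it. The permutation-based model of Shah, Balakrishnan and Wainwright [SBW1] therefore assumes only monotonicity. Statistically, this generality costs only logarithmic factors. We study whether it has a computational cost.

**Setup.** There are $m$ tasks with unknown labels $t_i\in\{\pm1\}$, and $n$ workers. A query $(i,j)$ returns an independent answer in $\{\pm1\}$ with mean
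$$M_{ij}=t_iX_{ij},\qquad X_{ij}\in[0,1].$$
Thus worker $j$ is correct on task $i$ with probability $(1+X_{ij})/2$.

Call a matrix *monotone* if its rows and columns can be reordered so that it is nondecreasing along every row and every column. Our only structural assumption is the following.

> For each of the two labels, the rows of $X$ carrying that label form a monotone matrix.

The two labels may order the workers differently, which allows for bias.

We want to estimate $M$, and hence the accuracy of every worker on every task. The loss is
$$\|\hat M-M\|^2=\frac1{mn}\sum_{i,j}(\hat M_{ij}-M_{ij})^2.$$
We also estimate the labels. As in [SBW1], a mistake on task $i$ is weighted by $q_i=\frac1n\sum_jX_{ij}^2$, the task-specific version of the collective quality in [KOS].

The *budget* is the expected number of queries. The *uniform allocation* with budget $B$ queries each pair an independent Poisson number of times with mean $B/(mn)$. This is the sampling model of [MPW, PCV2].

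**Possible deviations from the model.** In the general model proposed in [KOS], the answer is the sign of a Gaussian with mean $\alpha_jt_i+\beta_j$ and variance $r_i$. Then
$$X_{ij}=2\Phi\big((\alpha_j+t_i\beta_j)/\sqrt{r_i}\big)-1,$$
and our assumption holds when $|\beta_j|\le\alpha_j$. Likewise, it covers the models of Dawid and Skene [DS] and Whitehill et al. [W+] when no worker is worse than a fair coin. It excludes workers who are systematically wrong.

**Prior work.** Under the model of [KOS], belief propagation is exactly optimal for large enough task degree [OOSY]. Khetan and Oh [KO] studied adaptive allocation in a parametric model of difficulty. In permutation-based models, Pilliat [P] gave a polynomial-time minimax method for recovering the *labels*.

Estimating a monotone *matrix* has proved harder. The table gives the budget per task that suffices for error $\varepsilon$ when $m=n$ and the labels are known. Logarithmic factors are omitted.

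| Method | Budget per task | Polynomial time |
|---|---|---|
| Least squares over all orders [SBGW, MPW] | $\varepsilon^{-1}$ | not known |
| Singular value thresholding [SBGW] | $\varepsilon^{-2}$ | yes |
| Two-dimensional sorting [MPW] | $\varepsilon^{-4/3}$ | yes |
| Iterative soft ranking [PCV2], extending [LM] | $\varepsilon^{-6/5}$ | yes |
| This paper, for $n\ge\varepsilon^{-K}$ | $\varepsilon^{-1}$ | yes |

A computational gap was conjectured for fully observed tournaments [SBW2, FMR]. Pilliat, Carpentier and Verzelen [PCV2, Section 2.4] pose the problem for general sampling rates: establish a gap, or reach the minimax risk in polynomial time.

Optimal efficient methods are known when one order is given [LM, PCV1] and when the matrix takes boundedly many values [GCV]. The ranking bounds of [PCV2] also suffice when $m$ and $n$ are very unequal.

**Contributions.** We solve the problem of [PCV2] in the positive direction whenever the number of answers per task is at most $n^c$, for an absolute constant $c>0$. This range contains the regime of [KOS], where the budget per task is fixed and the system grows. Our logarithmic factors depend on $\varepsilon$ alone. The result also gives optimal rankings and applies to strongly stochastically transitive tournaments. It does not cover full observation.

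The proof has two new ingredients.

1. A deterministic inequality shows that alternately clustering tasks and workers takes the approximation error from $\mathcal E$ to roughly $\sqrt{\varepsilon\mathcal E}$.
2. A polynomial-time test decides whether two tasks are close at nearly the noise level, with no polynomial loss in the dimension. It builds on the implicit moment method of Liu and Li [LL].

## 2 Main result

For vectors indexed by tasks or workers, and for $m\times n$ matrices, $\langle\cdot,\cdot\rangle$ denotes the *average* of the entrywise products. We write $\|\cdot\|$ for the associated norm and $\|\cdot\|_1$ for the average absolute entry. The $i$-th row of $M$ is $M_i$. The vector $Mw$ has entries $\langle M_i,w\rangle$, and $M^Tz$ is normalized in the same way.

For a partition $\mathcal P$ of the rows, $PM$ replaces each row by the average of its cluster. For a partition $\mathcal Q$ of the columns, $MQ$ is defined likewise. Both operations are orthogonal projections. The symbol $\vee$ denotes common refinement.

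Throughout, $C$ denotes absolute constants, $d$ is an integer larger than an absolute constant, and $\Lambda=\log d$.

### 2.1 Algorithm

**Task allocation.** We use the uniform allocation and split the answers at random into $O(\Lambda^4)$ independent *samples*. Each has Poisson rate $p=d/\min(m,n)$ per pair. A sample is recorded as the matrix $Y$ in which $Y_{ij}$ is the sum of the answers to $(i,j)$, divided by $p$.

The entries of $Y$ are independent, with mean $M_{ij}$ and variance $1/p$. Hence, for a fixed vector $w$ and a fixed matrix $G$,
$$\operatorname{Var}\langle Y_i,w\rangle\le\frac{\|w\|^2}{d},\qquad \operatorname{Var}\langle Y,G\rangle=\frac{\|G\|^2}{d\max(m,n)}.\tag{1}$$
The first bound also holds for columns.

**Inference algorithm.** There are two subroutines, and every call uses new samples. LABEL partitions the tasks into $\mathcal L=\{T_+,T_-,U\}$: declared positive, declared negative, and undecided. CLUSTER takes a partition of one side of the matrix and returns a partition of the other side.

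> **Alternating Algorithm**
>
> 1. Run LABEL. Set $\mathcal P=\mathcal L$ and $\mathcal Q=\{[n]\}$.
> 2. Repeat $\lceil\log_2\log_2d\rceil$ times:
>    - $\mathcal P_1=\mathcal P\vee\mathrm{CLUSTER}(\mathcal Q)$ and $\mathcal Q_1=\mathcal Q\vee\mathrm{CLUSTER}(\mathcal P)$;
>    - $\mathcal P_2=\mathcal P_1\vee\mathrm{CLUSTER}(\mathcal Q_1)$;
>    - $\mathcal Q'=\mathrm{CLUSTER}(\mathcal P_2)$, then $\mathcal P'=\mathcal L\vee\mathrm{CLUSTER}(\mathcal Q')$;
>    - replace $(\mathcal P,\mathcal Q)$ by $(\mathcal P',\mathcal Q')$.
> 3. With a new sample $Y$, output $\hat M=PYQ$. Output $\hat t_i=-1$ on $T_-$ and $\hat t_i=+1$ elsewhere.

**The subroutine LABEL.** Put $\tau=\Lambda/\sqrt d$ and $k_*=\lceil\log_2d\rceil$. A subscript $U$ on a matrix means that the rows outside $U$ are set to zero. Start with $U=[m]$ and repeat the following $\lceil800\Lambda^3\rceil$ times.

1. Let $v_0$ be the all-ones vector. For $k<k_*$, take two new samples $Y,Y'$ and let $v_{k+1}$ be $(Y'_U)^TY_Uv_k$, scaled to unit norm. If this vector is zero, use $v_0$.
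2. Put $w_k=\min(\tau|v_k|,1)$ entrywise, and take one more sample $Y$. If $i\in U$ has $|\langle Y_i,w_k\rangle|>2\tau^2$ for some $k<k_*$, move $i$ to $T_+$ or $T_-$ according to the sign of the first such score.

**The subroutine CLUSTER.** We describe how rows are clustered given a column partition $\mathcal Q$. The other direction is symmetric. First thin each sample to rate $d/n$, and normalize $Y$ accordingly. Every row then has a Poisson number of answers with mean $d$, and the first bound in (1) still holds. Set
$$L=\lceil100\Lambda\rceil,\qquad z_0=\sqrt{200L/d},\qquad D=8d^{216},\qquad \Gamma=d^4\sqrt D.$$
The *scales* are the numbers $z=z_0(1-\frac1{100L})^{-k}$, $k=0,1,\dots$, up to the first one exceeding $2$. There are $O(\Lambda^2)$ scales.

Let $\mathcal H$ be the space of vectors that are constant on the clusters of $\mathcal Q$, with inner product $\langle\cdot,\cdot\rangle$. At each scale $z$ we use linear maps $\Pi_1,\dots,\Pi_L$ from $\mathbb R^D\otimes\mathcal H$ to $\mathbb R^D$, each with orthonormal rows. In these spaces, $|\cdot|$ denotes the Euclidean norm.

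A *run* on a pair of rows $e=(i,i')$ uses $L$ samples. It starts from a fixed unit vector $y_0\in\mathbb R^D$ and computes, for $h=1,\dots,L$,
$$u_h=y_{h-1}\otimes\frac{(Y^{(h)}_i-Y^{(h)}_{i'})Q}{z},\qquad y_h=\begin{cases}\Pi_hu_h&\text{if }|\Pi_hu_h|\le\Gamma,\\0&\text{otherwise.}\end{cases}\tag{2}$$

*Training.* Reserve $2L$ samples. At each scale, choose the maps in order. Given $\Pi_1,\dots,\Pi_{h-1}$, draw $d^{K_1}$ new uniformly random pairs, where $K_1$ is a large absolute constant. For each pair, compute two copies $u_h,u_h'$ from the two halves of the reserved samples. Average the matrices $\frac12(u_hu_h'^T+u_h'u_h^T)$ to obtain $\hat\Sigma_h$. The rows of $\Pi_h$ are eigenvectors for its $D$ largest eigenvalues.

*Testing.* Reserve $L^2$ further samples, which give $L$ independent runs at any scale. A pair is *accepted* if $|y_L|\le1/2$ in all $L$ runs at every scale.

*Grouping.* Draw $d^3$ uniformly random rows as pivots. Assign each row to the first pivot with which it forms an accepted pair. If there is none, assign it to the first pivot.

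### 2.2 Performance guarantee

**Theorem 2.1.** *There is an absolute constant $K$ with the following property. Let $0<\varepsilon\le1/2$ and $\min(m,n)\ge\varepsilon^{-K}$. Under the uniform allocation with budget*
$$B=K\,\frac{m+n}{\varepsilon}\,\log^8\frac2\varepsilon,$$
*the Alternating Algorithm, with a suitable $d=d(\varepsilon)$, satisfies*
$$\mathbb E\|\hat M-M\|^2\le\varepsilon\qquad\text{and}\qquad\frac1m\sum_iq_i\,\mathbb P(\hat t_i\ne t_i)\le\varepsilon$$
*for every instance of the model. It uses at most $(m+n)\varepsilon^{-K}$ arithmetic operations, with $\hat M$ returned in block form.*

A matrix of winning probabilities among $n$ players is *strongly stochastically transitive* (SST) if the players can be ordered so that a stronger player does at least as well against every opponent. Such a matrix is monotone. The next statement is in the form used in the ranking literature.

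**Corollary 2.2.** *There are absolute constants $c,C>0$ with the following property. Let $X\in[0,1]^{n\times n}$ be monotone, for example an SST matrix. Suppose each entry is observed through a Poisson$(\ell/n)$ number of Bernoulli$(X_{ij})$ trials, where $2\le\ell\le n^c$. In polynomial time one can compute a matrix $\hat X$ and an ordering $\hat\pi$ of the rows such that*
$$\mathbb E\|\hat X-X\|^2+\mathbb E\|X_{\hat\pi}-X_{\pi}\|^2\le\frac{C\log^8(2\ell)}{\ell}.$$
*Here $\pi$ is a correct ordering, and $X_\pi$ lists the rows in the order $\pi$. The same holds for columns.*

In the units of [PCV2], with sampling effort $\lambda=\ell/n$ and unnormalized loss, this is the minimax risk $n/\lambda$ up to logarithms. The previous polynomial-time bound was $n^{7/6}\lambda^{-5/6}$.

### 2.3 Fundamental limit under the adaptive scenario

An adaptive scheme chooses each query, and the time to stop, from the answers seen so far. A standard Assouad argument shows that this freedom saves at most a polylogarithmic factor over Theorem 2.1.

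**Proposition 2.3.** *Let $\varepsilon\le1/64$. Suppose an adaptive scheme makes at most $B$ queries in expectation and has $\mathbb E\|\hat M-M\|^2\le\varepsilon$ on every instance. Then $B\ge\max(m,n)/(64\varepsilon)$, even if the labels are known.*

### 2.4 Connections to earlier algorithms

LABEL uses power iteration as in [KOS], with new samples at each step as in the noisy power method [HP]. Repeating a spectral vote on the undecided tasks is an idea of [P]. We include a proof because we need almost no wrong declarations, and no factors of $\log(mn)$.

Alternating between rows and columns appears in [MPW, LM]. A doubly logarithmic number of refinement stages appears in [MWR] for noisy sorting, where the shape of the matrix is known. Lemma 3.3 below gives such a recursion for every monotone matrix.

The iterated projections in (2) come from Liu and Li [LL], who used them to cluster finite mixtures with separated components; see also [DK]. Our rows are not separated. Moreover, a few distant rows can dominate every high moment. The truncation in (2), together with Steps 2 and 3 of Section 3.3, handles these difficulties.

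### 2.5 Discussion

The following picture motivates the guarantee we ask of CLUSTER. It is not used in the proofs.

Within a block of the current partitions, the error may sit in a corner formed by the few easiest tasks and the few best workers. Such a corner contributes very little to the *variance* of the row averages. A clustering guarantee in mean square can therefore miss it. However, it does move the averages of the few rows involved. We therefore bound the *diameter* of the clusters, outside a fraction $O(1/d)$ of the rows. Moments of logarithmic order let us detect such small groups.

## 3 Proof of main results

### 3.1 Proof of the main result in Theorem 2.1

Assume $\min(m,n)\ge d^{K_0}$ for a sufficiently large absolute constant $K_0$. We use three lemmas, proved in the following sections.

**Lemma 3.1.** *LABEL uses $O(\Lambda^4)$ samples. Each task is declared with the wrong sign with probability at most $1/d$. The final set $U$ satisfies $\mathbb E\|X_U\|^2\le C\Lambda^4/d$.*

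**Lemma 3.2.** *Let $\mathcal Q$ have at most $d^{10}$ clusters. Then CLUSTER$(\mathcal Q)$ uses $O(\Lambda^2)$ samples and returns at most $d^3$ clusters. There is a set of exceptional rows, of expected fraction at most $C/d$, such that any two other rows in a common cluster satisfy*
$$\|(M_i-M_{i'})Q\|\le2z_0.$$
*The same holds with rows and columns exchanged.*

For a matrix $X$, say that $\mathcal P$ *resolves* $\mathcal Q$ at precision $\theta$ if $\|(X_i-X_{i'})Q\|\le\theta$ whenever $i,i'$ share a cluster of $\mathcal P$. This property passes to refinements of $\mathcal P$, and it implies
$$\|(1-P)XQ\|\le\theta.\tag{3}$$
We define "$\mathcal Q$ resolves $\mathcal P$" symmetrically. For submatrices, sums over rows and columns remain normalized by $m$ and $n$.

**Lemma 3.3.** *Let $X$ be a monotone matrix with entries in $[0,1]$, with at most $m$ rows and $n$ columns. Suppose that $\mathcal P_1$ refines $\mathcal P$ and resolves $\mathcal Q$ at precision $\theta$. Suppose also that $\mathcal Q_1$ refines $\mathcal Q$ and resolves $\mathcal P$ at precision $\theta$. Then*
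$$\|(1-P_1)X(1-Q_1)\|^2\le4(1+\Lambda)\,\theta\,\|X-PXQ\|+\frac8d.$$

**Removing exceptional rows and columns.** At the start of each round, $\mathcal P$ has at most $3d^3$ clusters and $\mathcal Q$ has at most $d^3$. Every input to CLUSTER thus has at most $3d^9$ clusters. Inputs depend only on earlier samples, so Lemma 3.2 applies to every call.

Call a row *bad* if it is wrongly declared or is exceptional in some call. Call a column bad if it is exceptional in some call. All others are *good*. Let $\eta$ be the fraction of bad rows plus the fraction of bad columns. Then $\mathbb E\eta\le C\Lambda/d$.

Fix a sign $s$. Let $X^s$ be the submatrix of $X$ on the good rows of $T_s$ and the good columns. It is monotone, and it equals $sM$ there. Restrict all partitions to this submatrix. We claim that, for $X^s$, each output of CLUSTER resolves its input at precision
$$\theta=2z_0+2\sqrt\eta.$$

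Let $v=M_i-M_{i'}$ for two good rows in a common output cluster. On each input cluster, let $a$ equal the mean of $v$ over the good columns of that cluster, or zero if there are none. Let $x$ be the norm of $a$ restricted to the good columns. The entries of $a$ and $v$ are bounded by $2$, so
$$x^2\le\langle a,v\rangle+4\eta\le2z_0\|a\|+4\eta\le2z_0(x+2\sqrt\eta)+4\eta.$$
This gives $x\le\theta$. For two columns, use the same argument with $a=0$ outside $T_s$. This is possible because every row partition given to CLUSTER refines $\mathcal L$.

**One round.** In this paragraph write $X$ for $X^s$. Put $\mathcal E=\|X-PXQ\|^2$ and $Z=(1-P_1)X(1-Q_1)$. Since $\mathcal P_2$ refines $\mathcal P_1$, orthogonality and (3) give
$$\begin{aligned}
\|(1-P_2)X\|^2&\le\|(1-P_2)XQ_1\|^2+\|Z\|^2\le\theta^2+\|Z\|^2,\\
\|X(1-Q')\|^2&\le\|P_2X(1-Q')\|^2+\|(1-P_2)X\|^2\le2\theta^2+\|Z\|^2,\\
\|X-P'XQ'\|^2&=\|(1-P')XQ'\|^2+\|X(1-Q')\|^2\le3\theta^2+\|Z\|^2.
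\end{aligned}$$
Let $b=4(1+\Lambda)\theta$. As $\theta^2\ge1/d$, Lemma 3.3 shows that the new error satisfies
$$\mathcal E'\le b\sqrt{\mathcal E}+b^2.$$
Hence $\zeta=\max(1,\mathcal E/4b^2)$ obeys $\zeta'\le\sqrt\zeta$. Initially $\zeta\le d$. After $\lceil\log_2\log_2d\rceil$ rounds we have $\zeta\le2$, and so $\mathcal E\le8b^2$.

**The estimator.** For the final partitions, $PMQ$ is the best block-constant approximation to $M$. Compare it with the following block-constant matrix. On blocks within $T_+$ or $T_-$, take the mean of $M$ over entries whose row and column are good. On blocks within $U$, or with no such entry, take zero. This gives
$$\|M-PMQ\|^2\le16b^2+\|X_U\|^2+4\eta.$$
We have $\mathbb Eb^2\le C\Lambda^3/d$. There are at most $3d^6$ blocks, so (1) gives
$$\mathbb E\|P(Y-M)Q\|^2\le\frac{3d^6}{d\max(m,n)}\le\frac1d.$$
With Lemma 3.1, we obtain $\mathbb E\|\hat M-M\|^2\le C\Lambda^4/d$. The weighted label error is at most $\mathbb E\|X_U\|^2+1/d$, which obeys the same bound.

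Take $d=\lceil C'\varepsilon^{-1}\log^4(2/\varepsilon)\rceil$ with $C'$ large. Both errors are then at most $\varepsilon$. There are $O(\Lambda^4)$ samples, each with budget $d\max(m,n)$, which gives the stated budget.

Training costs $\mathrm{poly}(d)$ operations, and needs eigenvectors only to inverse-polynomial accuracy. All other steps cost $(m+n)\,\mathrm{poly}(d)$. Choosing $K$ large enough completes the proof. ∎

### 3.2 Proof of Lemma 3.3

Let $R=X-PXQ$ and $Z=(1-P_1)X(1-Q_1)$. Since $\mathcal P_1$ refines $\mathcal P$, we have $Z=(1-P_1)R(1-Q_1)$. Thus $Z$ is an orthogonal projection of $R$, and
$$\|Z\|^2=\langle R,Z\rangle.$$
Entrywise, $|R|\le1$ and $|Z|\le2$.

Fix orders of the rows and columns that make $X$ nondecreasing. For $I\in\mathcal P$ and $J\in\mathcal Q$, let $s_{IJ}$ be the root mean square of $R$ over $I\times J$. If row $i$ has rank $k$ within $I$, put
$$x_i=\frac{\min(k,\,|I|+1-k)}{|I|}.$$
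Define $x'_j$ for columns in the same way.

On each block, $R$ is nondecreasing in both directions. If $R_{ij}\ge0$, every entry of the block whose row and column are at least $i$ and $j$ is at least $R_{ij}$. If $R_{ij}<0$, every entry in the opposite rectangle is at most $R_{ij}$. Either rectangle fills at least a fraction $x_ix'_j$ of the block. Therefore
$$|R_{ij}|\le\frac{s_{IJ}}{\sqrt{x_ix'_j}}\le\frac{s_{IJ}}2\Big(\frac1{x_i}+\frac1{x'_j}\Big).\tag{4}$$

Define
$$\alpha_{ij}=\frac{s_{IJ}}{x_i}\mathbf 1\{x_i\ge1/d\},\qquad\beta_{ij}=\frac{s_{IJ}}{x'_j}\mathbf 1\{x'_j\ge1/d\}.$$
The entries with $\min(x_i,x'_j)<1/d$ form a fraction at most $4/d$. So (4) gives
$$\|Z\|^2\le\frac8d+\frac12\langle\alpha,|Z|\rangle+\frac12\langle\beta,|Z|\rangle.\tag{5}$$

Let $G=|(1-P_1)X|$ entrywise. Then $|Z|\le G+GQ_1$. Also $\alpha Q_1=\alpha$, because $\mathcal Q_1$ refines $\mathcal Q$. Hence $\frac12\langle\alpha,|Z|\rangle\le\langle\alpha,G\rangle$.

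The row $G_i$ is at most the average of $|X_i-X_{i'}|$ over $i'$ in the $\mathcal P_1$-cluster of $i$. By monotonicity, all entries of $X_i-X_{i'}$ have the same sign. Since $\alpha_i$ is nonnegative and constant on the clusters of $\mathcal Q$,
$$\langle\alpha_i,|X_i-X_{i'}|\rangle=|\langle\alpha_i,(X_i-X_{i'})Q\rangle|\le\theta\|\alpha_i\|.$$

Put $s_I^2=\sum_J\frac{|J|}ns_{IJ}^2$, so that $\sum_I\frac{|I|}ms_I^2=\|R\|^2$. The average of $\mathbf 1\{x_i\ge1/d\}/x_i$ over $I$ is at most
$$2\sum_{|I|/d\le k\le|I|}\frac1k\le2(1+\Lambda).$$
By Cauchy–Schwarz,
$$\langle\alpha,G\rangle\le\frac\theta m\sum_i\|\alpha_i\|\le2(1+\Lambda)\theta\sum_I\frac{|I|}ms_I\le2(1+\Lambda)\theta\|R\|.$$
The term involving $\beta$ is bounded symmetrically. Substituting into (5) proves the lemma. ∎

### 3.3 Proof of Lemma 3.2

We use only one property of the model:

> $(\ast)$ For every integer $k\ge1$, the rows of $M$ can be split into at most $2k^2$ classes of $\|\cdot\|_1$-diameter at most $1/k$. So can the columns.

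Two rows with the same label are comparable entrywise, so their distance is the difference of their means. Splitting by label and by mean gives $2k$ classes. For columns, split by the mean of $X$ over the positive tasks and by its mean over the negative tasks, using $k$ intervals for each. This proves $(\ast)$. Since $(\ast)$ is symmetric, it suffices to treat the clustering of rows.

We analyze an ideal procedure in which the two members of a pair have independent data, and each row drawn in training comes with new data. Actual training can be coupled to agree with it unless some row is drawn twice. That has probability at most $\mathrm{poly}(d)/m\le1/d$. Actual testing has the ideal law for each pair of distinct rows.

For a pair $e=(i,i')$, let $\Delta_e=(M_i-M_{i'})Q$. Fix a scale $z$ and put $g_e=\Delta_e/z$. The classes in $(\ast)$ split the pairs into at most $4k^4$ sets, which we call *$k$-cells*.

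A vector $v$ with entries bounded by $2$ has $\|v\|^2\le2\|v\|_1$. Also $z^2\ge200/d$. Therefore
$$|g_e|\le\sqrt d,\qquad |g_e-g_{e'}|\le\sqrt{d/k}\quad\text{if $e,e'$ share a $k$-cell.}\tag{6}$$

With the maps fixed, let $\bar y_h(e)$ and $\bar u_h(e)$ be the means of $y_h$ and $u_h$ in a run on $e$. Independence of the samples gives
$$\bar u_h(e)=\bar y_{h-1}(e)\otimes g_e.$$

**Step 1: second moments and the effect of truncation.** By (1), the second tensor factor in (2) has second moment matrix at most $(|g_e|^2+2/(dz^2))\,\mathrm{Id}$. It is independent of $y_{h-1}$. The map $\Pi_h$ has orthonormal rows, and truncation only decreases the second moment matrix. As $2/(dz^2)\le1/(100L)$, induction gives
$$\mathbb E\,y_hy_h^T\preceq\mathbb E\,(\Pi_hu_h)(\Pi_hu_h)^T\preceq\Big(|g_e|^2+\frac1{100L}\Big)^h\mathrm{Id}.\tag{7}$$

If $|g_e|\le1$, the right side is at most $1.02\,\mathrm{Id}$. Truncation at step $h$ then has probability at most $1.02D/\Gamma^2=1.02d^{-8}$. Applying Cauchy–Schwarz in each direction yields
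$$|\bar y_h(e)-\Pi_h\bar u_h(e)|\le2d^{-4}\qquad\text{whenever }|g_e|\le1.\tag{8}$$

**Step 2: the discarded eigenvalues are small.** Let $\Sigma_h$ be the average of $\bar u_h(e)\bar u_h(e)^T$ over *all* pairs, including those far above the scale $z$. Given the earlier maps, $\hat\Sigma_h$ is unbiased for $\Sigma_h$.

Take $k=d^{54}$, so that $D=8k^4$. Let $e,e'$ share a $k$-cell. Couple their runs by using the same query positions and coupling each answer optimally. The expected number of differing answers is at most $Ld/k$. Since $|y_{h-1}|\le\Gamma$ always,
$$|\bar y_{h-1}(e)-\bar y_{h-1}(e')|\le2\Gamma Ld/k.$$
Together with (6), this gives
$$|\bar u_h(e)-\bar u_h(e')|\le\frac{2\Gamma Ld^{3/2}}k+\Gamma\sqrt{d/k}\le2\Gamma\sqrt{d/k}.$$

Choose one vector $\bar u_h(e)$ from each cell. These span a subspace of dimension at most $D/2$, and every $\bar u_h(e)$ is within $2\Gamma\sqrt{d/k}$ of it. So the eigenvalues of $\Sigma_h$ after the largest $D/2$ sum to at most $4\Gamma^2d/k$. Consequently
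$$\lambda_{D+1}(\Sigma_h)\le\frac2D\cdot\frac{4\Gamma^2d}k=8d^{-45}\le d^{-44}.$$

We have $\mathbb E|u_h|^2\le\mathrm{poly}(d)$, because $|y_{h-1}|\le\Gamma$ and $\dim\mathcal H\le d^{10}$. Each term of $\hat\Sigma_h$ therefore has Frobenius norm with second moment at most $\mathrm{poly}(d)$. For $K_1$ large, Chebyshev's inequality shows that, with probability at least $1-1/d$, the operator norm of $\hat\Sigma_h-\Sigma_h$ is at most $d^{-44}$ for all steps and scales.

Fix a training outcome with this property. By Weyl's inequality,
$$x^T\Sigma_hx\le3d^{-44}\qquad\text{for every unit vector }x\in\ker\Pi_h.\tag{9}$$

**Step 3: most pairs keep their signal at their own scale.** Call $e$ *active* at scale $z$ if $1-\frac1{100L}\le|g_e|\le1$. Let $r_h(e)$ be the norm of the component of $\bar u_h(e)$ in $\ker\Pi_h$.

Now use the coarser $d^9$-cells. There are at most $4d^{36}$ of them. If two active pairs $e,e'$ share a cell, then $|g_e-g_{e'}|\le d^{-4}$. By (7) and (8),
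$$\begin{aligned}
|\bar u_h(e)-\bar u_h(e')|&\le|\bar y_{h-1}(e)-\bar y_{h-1}(e')|+2d^{-4},\\
|\bar y_h(e)-\bar y_h(e')|&\le|\bar u_h(e)-\bar u_h(e')|+4d^{-4}.
\end{aligned}$$
Hence $|\bar u_h(e)-\bar u_h(e')|\le6Ld^{-4}$ for all $h\le L$.

Suppose the active pairs in a cell form a fraction $\mu>0$ of all pairs. Let $a$ be the mean of their vectors $\bar u_h(e)$. Jensen's inequality gives $\mu aa^T\preceq\Sigma_h$. By (9), the component of $a$ in $\ker\Pi_h$ has squared norm at most $3d^{-44}/\mu$. Summing over cells,
$$\frac1{m^2}\sum_{e\text{ active}}r_h(e)^2\le2\cdot4d^{36}\cdot3d^{-44}+2(6Ld^{-4})^2\le CL^2d^{-8}.$$

Call a pair *atypical* if, at some scale where it is active, $r_h(e)>1/d$ for some $h$. Markov's inequality and a union bound show that atypical pairs form a fraction at most $C\Lambda^5d^{-6}\le d^{-5}$.

For any other active pair, (8) gives
$$|\bar y_h(e)|\ge|g_e|\,|\bar y_{h-1}(e)|-d^{-1}-2d^{-4}.$$
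Since $|g_e|^L\ge0.99$, we conclude that
$$|\bar y_L(e)|\ge0.98.\tag{10}$$

**Step 4: the test.** Call a pair *far* if $\|\Delta_e\|\ge z_0$, and *close* if $\|\Delta_e\|^2\le2/d$.

A far pair is active at some scale. Suppose it is not atypical. By (7) and (10), the component of $y_L$ along $\bar y_L(e)$ has mean at least $0.98$ and variance at most $1.02-0.98^2<0.06$. Chebyshev's inequality gives
$$\mathbb P(|y_L|\le1/2)\le0.06/0.48^2<1/3.$$
The pair passes all $L$ runs with probability at most $3^{-L}$. Thus a uniformly random pair is both far and accepted with probability at most $2d^{-5}$.

A close pair has $|g_e|^2\le1/(100L)$ at every scale. By (7),
$$\mathbb E|y_L|^2\le D(50L)^{-L}\le Dd^{-300}.$$
A union bound over runs and scales shows that it is rejected with probability at most $1/d$.

**Step 5: grouping.** If training fails, declare every row exceptional. Otherwise, declare a row exceptional if it is a pivot, if it is accepted with no pivot, or if it is accepted with a far pivot.

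Rows in the same class of $(\ast)$ with $k=d$ are close. Let the classes have masses $\mu_c$. The class of a uniformly random row contains no pivot with probability
$$\sum_c\mu_c(1-\mu_c)^{d^3}\le\frac{2d^2}{d^3}=\frac2d.$$
By Step 4, the expected fraction of exceptional rows is at most
$$\frac2d+\frac{d^3}m+\frac3d+d^3\cdot2d^{-5}\le\frac Cd.$$
Every other row $i$, assigned to pivot $c$, satisfies $\|(M_i-M_c)Q\|<z_0$. The triangle inequality finishes the proof. ∎

### 3.4 Proof of Lemma 3.1

Each of the $O(\Lambda^3)$ rounds uses $O(\Lambda)$ samples.

Every weight $w_k$ has entries in $[0,1]$ and norm at most $\tau$. Given $w_k$, the score $\langle Y_i,w_k\rangle$ is a compound Poisson sum with variance at most $\tau^2/d$ and jumps at most $1/d$. Bernstein's inequality gives
$$\mathbb P\big(|\langle Y_i-M_i,w_k\rangle|>2\tau^2\big)\le2e^{-\Lambda^2/2}.\tag{11}$$
The mean of the score is $t_i\langle X_i,w_k\rangle$, and $\langle X_i,w_k\rangle\ge0$. So a wrong declaration requires the event in (11). A union bound over the $O(\Lambda^4)$ scores proves the claim about wrong signs.

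It remains to bound $\|X_U\|^2$. Consider one round and condition on $U$. Put
$$\sigma=\max_{\|v\|=1}\|M_Uv\|=\max_{\|v\|=1}\|X_Uv\|.$$

**The operator norm controls the energy.** Keep the rows of $X_U$ with one given label and set the others to zero. The result is monotone and has operator norm at most $\sigma$. Write it as a step function $f$ on $(0,1]^2$ that is nonincreasing in both variables.

Testing against the indicators of the leading rows and columns gives $f(x,y)\le\sigma/\sqrt{xy}$. Use this bound when $x,y\ge1/d$, and use $f\le1$ elsewhere. Integrating and adding over the two labels gives
$$\|X_U\|^2\le2\Lambda^2\sigma^2+4/d.\tag{12}$$

**Power iteration finds a useful weight.** Suppose $\sigma\ge100\tau$. The matrix $M_U^TM_U=X_U^TX_U$ has nonnegative entries. So there are unit singular vectors $\phi\ge0$ and $\psi$ with $M_U\phi=\sigma\psi$ and $M_U^T\psi=\sigma\phi$. Put $c_k=\langle\phi,v_k\rangle$. Then
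$$c_0=\|\phi\|_1\ge\|M_U\phi\|=\sigma.$$

By (1), for any fixed $v$, each of the inequalities
$$\|(Y_U-M_U)v\|\le\tau\|v\|,\qquad|\langle\psi,(Y_U-M_U)v\rangle|\le\tau^2\|v\|$$
fails with probability at most $\Lambda^{-2}$. The same holds for the transposed inequalities, with $\phi$ in place of $\psi$. With probability at least $1-4k_*/\Lambda^2\ge1/2$, they hold at every multiplication in the round.

On this event, some $k<k_*$ has $\|M_Uv_k\|\ge\sigma/10$. Suppose not. As long as $c_k\ge\sigma$, we have $\|Y_Uv_k\|\le0.11\sigma$, and therefore
$$\|(Y'_U)^TY_Uv_k\|\le\frac{\sigma^2}4,\qquad\langle\phi,(Y'_U)^TY_Uv_k\rangle\ge\sigma^2c_k-2\sigma\tau^2\ge\frac{\sigma^2c_k}2.$$
Thus $c_{k+1}\ge2c_k$. This leads to $c_{k_*}\ge d\sigma>1$, a contradiction.

Fix such a $k$. Entrywise, $0\le|v_k|-w_k/\tau\le\tau v_k^2$. Since $0\le X\le1$,
$$\|X_Uw_k\|/\tau\ge\big\|X_U|v_k|\big\|-\tau\ge0.09\sigma.$$

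**Progress.** Let $U'$ be the undecided set after the round. A row of $U'$ has $\langle X_i,w_k\rangle\le4\tau^2$ unless the event in (11) occurs. Hence, given the iterates, $\mathbb E\|X_{U'}w_k\|^2\le17\tau^4$. Also
$$\|X_{U\setminus U'}\|^2\ge\frac{\|X_Uw_k\|^2-\|X_{U'}w_k\|^2}{\tau^2}.$$
So when $\sigma\ge100\tau$, the expected decrease of $\|X_U\|^2$ is at least $\frac12(0.0081\sigma^2-17\tau^2)\ge\sigma^2/400$. For every $\sigma$, it is at least $\sigma^2/400-25\tau^2$. By (12),
$$\mathbb E\big[\|X_{U'}\|^2\mid U\big]\le\Big(1-\frac1{800\Lambda^2}\Big)\|X_U\|^2+26\tau^2.$$
After $\lceil800\Lambda^3\rceil$ rounds, $\mathbb E\|X_U\|^2\le1/d+C\Lambda^2\tau^2\le C\Lambda^4/d$. ∎

### 3.5 Proof of Corollary 2.2

Convert a success into the answer $+1$ and a failure into a fair sign. The resulting answer has mean $X_{ij}$. Apply Theorem 2.1 with all $t_i=1$ and $\varepsilon=C\log^8(2\ell)/\ell$, discarding surplus data at random. The size condition holds with $c=1/K$. If $\varepsilon>1/2$, the claim is trivial. This gives $\hat X$.

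The equivalence between matrix estimation and ranking is discussed in [GCV]. Here is a direct argument. Sort each column of $\hat X$ to obtain $\tilde X$. Sorting is a contraction in Euclidean norm, and the columns of $X_\pi$ are sorted. Hence $\|\tilde X-X_\pi\|\le\|\hat X-X\|$.

Choose $\hat\pi$ to minimize $\|\hat X_{\hat\pi}-\tilde X\|$, which is a linear assignment problem. Comparison with $\pi$ shows that the minimum is at most $2\|\hat X-X\|$. The triangle inequality gives $\|X_{\hat\pi}-X_\pi\|\le4\|\hat X-X\|$. ∎

### 3.6 Proof of the bound on adaptive schemes in Proposition 2.3

Let all labels be $+1$, and put $\gamma=4\sqrt\varepsilon\le1/2$. For $\omega\in\{0,1\}^m$, the matrix $X_{ij}=\gamma\omega_i$ is monotone. Let $\mathbb P_\omega$ be the law of the transcript, and let $N_i$ count the queries to row $i$.

The divergence between signs with means $0$ and $\gamma$ is at most $2\gamma^2$ in either direction. The chain rule and Pinsker's inequality give
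$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^{(i)}})^2\le\gamma^2\,\mathbb E_\omega N_i,$$
where $\omega^{(i)}$ is $\omega$ with bit $i$ flipped. The average $T$ of these distances over $i$ and $\omega$ therefore satisfies $T^2\le\gamma^2B/m$.

Estimate $\omega_i$ by comparing the mean of $\hat M_i$ with $\gamma/2$. Each mistake contributes at least $\gamma^2/(4m)$ to the loss. Averaging over $\omega$ gives
$$\varepsilon\ge\frac{\gamma^2}8(1-T)=2\varepsilon(1-T).$$
Thus $T\ge1/2$ and $B\ge m/(64\varepsilon)$. The matrices $X_{ij}=\gamma\omega_j$ give the same bound with $n$ in place of $m$. ∎

## 4 Conclusion

Under sparse random assignments, a polynomial-time algorithm learns the monotone crowdsourcing model with a budget that is optimal up to logarithmic factors, even among adaptive schemes. The result has three limitations.

*1. Dense assignments.* We need $\min(m,n)\ge\varepsilon^{-K}$. Our argument does not decide the conjectured gap for fully observed matrices, nor the largest sampling rate at which the minimax risk is efficiently attainable. Lemma 3.3 holds at all sizes; the large power in the size condition comes from CLUSTER.

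*2. Constants.* We have not optimized $K$, which is very large, or the power of the logarithm. The theorem rules out a computational barrier in its range, but it does not provide a practical method.

*3. Adversarial workers.* LABEL uses $X\ge0$ to separate the two labels. Allowing workers who are systematically wrong would require a different first stage.
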